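# Existence of Positive Observers of Arbitrary Order for Positive and Switched Positive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines which autonomous positive linear systems have a stable, asymptotically exact positive linear observer of some finite order. For time-invariant systems, with any number of outputs and any interconnection graph, the answer is a finite eigenvector test of Hautus type. In continuous time the test takes polynomial time. For arbitrary known switching, with irreducible modes in continuous time or eventually positive mode products in discrete time, existence is characterized by an invariant-set condition and by a complete hierarchy of linear programs. For these systems, an exact observer yields interval observers for all sufficiently small parametric uncertainties. Finally, the known design conditions for observers of order $n-p$ ($n$ states, $p$ outputs) are shown to be NP-hard to decide, and the least possible order is shown to be unbounded already for $n=3$, $p=1$.

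## 1. INTRODUCTION

The states of a positive system represent quantities such as populations and concentrations, and it is natural to estimate them by an observer that is itself a positive system. Without this requirement the theory is complete. An observer exists exactly when the plant is detectable, the Hautus test decides detectability, and order $n-p$ suffices.

Positive observers were studied for compartmental systems in [2] and for general positive systems in [3–5]. For the full-order Luenberger structure, the design is a linear program [4]. Recently, [7] relaxed the conditions on that structure by coupling observation and feedback. The closest earlier work is that of Back and Astolfi [6]. They used coordinate changes and positive realizations, allowed the order to exceed $n$, and related existence for single-output plants to the number of nonnegative real eigenvalues. No priority is claimed here for the single-output case.

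For uncertain switched positive systems, Otsuka, Kakehi and Ignaciuk [1] gave sufficient conditions for interval positive observers of order $n-p$, and asked for an effective algorithm to compute the gain. When their conditions fail, one cannot tell whether the plant or the chosen structure is responsible. This raises two questions:

(i) Which positive plants have a positive observer at all?

(ii) What is lost by insisting on order $n-p$?

Theorems 1 and 2 answer (i) for all autonomous time-invariant positive plants. The criterion is that certain subsystems, read off from the graph, are detectable and that *every real nondecaying mode with nonnegative output is nonnegative*. Theorem 3 answers (i) under arbitrary switching and an irreducibility assumption, for observers whose matrices depend only on the current mode, as in [1]. Theorem 4 addresses (ii). To the best of our knowledge, neither the general multi-output criterion nor the switched converse theorem was previously available.

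Several ideas have precedents. By Brammer's theorem [9], $(A^{\mathrm T},C^{\mathrm T})$ is controllable with nonnegative inputs exactly when $(A,C)$ is observable and no real eigenvector $w$ has $Cw\ge0$. See [10] for related stabilization results. We borrow from that theory the extraction of an eigenvector from an invariant cone. A positive plant always violates Brammer's condition through its Perron vector, so the task here is to find which violations are harmless. Converse theorems of higher order for switched systems, without positivity constraints, appear in [11]. The related problem of minimal positive realization was recently proved $\exists\mathbf R$-complete [8].

Sections 2 and 3 treat continuous- and discrete-time systems, Section 4 switching and uncertainty, and Section 5 reduced order. Examples and conclusions follow in Sections 6 and 7. The notation is as follows:

· Inequalities are entrywise, $\mathbf 1$ is the vector of ones, and $M^\pm=\max(\pm M,0)$.

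· $\|\cdot\|$ is the maximum absolute row sum, for vectors as well as matrices.

· $x_J$ and $M_{JJ'}$ are the subvector and submatrix with the indicated indices.

· A matrix is Metzler if its off-diagonal entries are nonnegative.

· $K^*$ is the cone of linear functionals that are nonnegative on $K$.

## 2. CONTINUOUS-TIME POSITIVE OBSERVERS

Consider

$$\Sigma^c:\quad \dot x=Ax,\quad y=Cx,\quad x(0)=x_0, \tag{1}$$

where $A\in\mathbf R^{n\times n}$ is Metzler and $C\in\mathbf R^{p\times n}$ is nonnegative.

**Definition 1:** A *positive observer* of order $m\ge0$ is a system

$$\dot\omega=H\omega+Gy,\quad \hat x=P\omega+Dy,\quad \omega\in\mathbf R^m, \tag{2}$$

with $H$ Metzler and Hurwitz and $G,P,D\ge0$, such that $\hat x(t)-x(t)\to0$ for all nonnegative initial states. By linearity, convergence then holds for all initial states.

Without switching and uncertainty, the observers of [1] are of this form with $m=n-p$.

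**Definition 2:** The plant is *order detectable* if there are $c,\gamma>0$ such that, for all $x_0\in\mathbf R^n$ and $t\ge0$,

$$y\ge0\text{ on }[0,t]\quad\Longrightarrow\quad x(t)\ge-ce^{-\gamma t}\|x_0\|\mathbf 1. \tag{3}$$

Draw an edge $l\to j$ when $j\ne l$ and $A_{jl}>0$. A *class* is a strongly connected component of this graph. Every state counts as reachable from itself. A class $\alpha$ is *unstable* if $A_{\alpha\alpha}$ is not Hurwitz.

**Definition 3:** Let $\alpha$ be an unstable class.

(i) $Z_\alpha$ is the set of states reachable from those unstable classes from which $\alpha$ is not reachable. Its complement is $J_\alpha$.

(ii) $A^\alpha:=A_{J_\alpha J_\alpha}$.

(iii) $C^\alpha$ consists of the rows of $C$ that vanish on $Z_\alpha$, restricted to $J_\alpha$. If there are none, $C^\alpha:=0$.

No edge leads from $Z_\alpha$ to $J_\alpha$. Hence $x_{J_\alpha}$ evolves autonomously under $A^\alpha$, and $C^\alpha x_{J_\alpha}$ is measured. The set $J_\alpha$ contains every state from which $\alpha$ is reachable. Moreover, $\alpha$ is reachable from every unstable class in $J_\alpha$.

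Two standard facts will be used.

**Lemma 1:** [12] If $M$ is irreducible and Metzler with spectral abscissa $\mu$, then $\mu$ has positive right and left eigenvectors $r,\psi$ such that $e^{-\mu t}e^{Mt}\to r\psi$. If $M\ge0$ is primitive with spectral radius $\mu$, then likewise $\mu^{-k}M^k\to r\psi$.

**Lemma 2:** [12] Let $K\ne\{0\}$ be a closed convex cone in $\mathbf R^n$ containing no line. If $MK\subseteq K$, then $K$ contains an eigenvector of $M$ with nonnegative eigenvalue.

**Theorem 1:** The following statements are equivalent.

(i) $\Sigma^c$ has a positive observer of some finite order.

(ii) $\Sigma^c$ is order detectable.

(iii) For every unstable class $\alpha$:

- (H1) the pair $(A^\alpha,C^\alpha)$ is detectable;
- (H2) if $A^\alpha w=\lambda w$ with $w$ real, $\lambda\ge0$ and $C^\alpha w\ge0$, then $w\ge0$.

**Proof:** (i)⇒(ii). Take $\omega(0)=0$. Then $x(t)-\hat x(t)=E(t)x_0$, where the entries of $E$ are exponential polynomials tending to zero. They therefore decay exponentially. If $y\ge0$ on $[0,t]$, then $\hat x(t)\ge0$, which gives (3).

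(ii)⇒(iii). Suppose that (iii) fails for $\alpha$, and write $J=J_\alpha$, $Z=Z_\alpha$. Then $A^\alpha$ has an eigenpair $(\lambda,w)$ with $\rho:=\operatorname{Re}\lambda\ge0$ and some entry $w_j=-1$, such that either $C^\alpha w=0$, or $\lambda,w$ are real and $C^\alpha w\ge0$. In both cases $\xi(t)=\operatorname{Re}(e^{\lambda t}w)$ satisfies $C^\alpha\xi(t)\ge0$. Also, $\xi_j(t_k)=-e^{\rho t_k}$ along a sequence $t_k\to\infty$.

The map $x\mapsto x_J$ is onto and intertwines $A$ with $A^\alpha$. Thus $w$ is the image of a generalized eigenvector of $A$ for $\lambda$. This gives a solution $x'$ of (1) with

$$x'_J=\xi,\qquad \|x'(t)\|\le c_1(1+t)^ne^{\rho t}.$$

We now mask the outputs that read $Z$. Let $v$ be the sum of the Perron vectors, padded with zeros, of the unstable classes from which $\alpha$ is not reachable. Then $Av\ge0$, so $e^{At}v$ is nondecreasing. For $t>0$ it is positive exactly on $Z$. Shifting time and scaling gives a solution $x''$ with $x''_J=0$ and $x''_Z(t)\ge\mathbf 1$ for all $t\ge0$.

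For a sufficiently large $c_2$, independent of $k$, the solution

$$x=x'+c_2(1+t_k)^ne^{\rho t_k}x''$$

has $y\ge0$ on $[0,t_k]$. Indeed, the rows of $C$ that vanish on $Z$ give $C^\alpha\xi$, and in all other rows the second term dominates. Since $x_j(t_k)=-e^{\rho t_k}$, (3) yields $1\le c_3(1+t_k)^ne^{-\gamma t_k}$. This is false for large $k$.

(iii)⇒(i). Fix an unstable class $\alpha$, and put $J=J_\alpha$, $B=A^\alpha$. Let $Q\subset J$ be the set of states outside $\alpha$ from which $\alpha$ is reachable, so that

$$\dot x_\alpha=A_{\alpha\alpha}x_\alpha+A_{\alpha Q}x_Q. \tag{4}$$

Let $\mu,r,\psi$ be given by Lemma 1 for $A_{\alpha\alpha}$. Let $U$ be the real spectral subspace of $B$ for $\operatorname{Re}\lambda\ge0$. Define $\tilde Cv=\operatorname{col}(C^\alpha v,v_Q)$ and

$$K=\{v\in U:\ \tilde Ce^{-Bt}v\ge0\text{ for all }t\ge0\}.$$

This closed convex cone is invariant under $e^{-Bt}$, $t\ge0$. If $\pm v\in K$, then $v$ is an unobservable vector in $U$, so $v=0$ by (H1). Hence $K$ contains no line.

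*Claim 1:* $\psi v_\alpha>0$ for all $v\in K\setminus\{0\}$.

*Proof of Claim 1:* Let $v\in K$ and $x(t)=e^{Bt}v$. For $t\le0$ we have $x_Q(t)\ge0$, and (4) gives

$$\frac{d}{dt}\big(e^{-\mu t}\psi x_\alpha\big)=e^{-\mu t}\psi A_{\alpha Q}x_Q\ge0 .$$

Therefore $K'=\{v\in K:\psi v_\alpha\le0\}$ is invariant under $e^{-Bt}$, $t\ge0$. It is then invariant under $(sI+B)^{-1}=\int_0^\infty e^{-st}e^{-Bt}dt$ for large $s$.

If $K'\ne\{0\}$, Lemma 2 gives a real eigenvector $w\in K'$ of $B$. Its eigenvalue $\lambda$ is nonnegative because $w\in U$. By (H2), $w\ge0$, and $\psi w_\alpha\le0$ then forces $w_\alpha=0$.

The support of $w$ is closed under following edges, since $w_l>0$, $B_{jl}>0$ and $w_j=0$ would give $(Bw)_j>0=\lambda w_j$. So the support is a union of classes in $J$ from which $\alpha$ is not reachable. All such classes are stable. Hence $\lambda<0$, a contradiction.

*Claim 2:* $v_\alpha>0$ for all $v\in K\setminus\{0\}$.

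*Proof of Claim 2:* By Claim 1 and compactness, $\|u\|\le c_4\psi u_\alpha$ on $K$. Let $u=e^{-BT}v\in K\setminus\{0\}$. Variation of constants in (4), with $x_Q\ge0$, and Lemma 1 give

$$v_\alpha\ge e^{A_{\alpha\alpha}T}u_\alpha\ge e^{\mu T}(\psi u_\alpha)(r-c_4\varepsilon_T\mathbf 1),\qquad \varepsilon_T\to0 .$$

The right-hand side is positive for large $T$.

*Claim 3:* Put $W_\nu=(I+B/\nu)^{-1}$. For every sufficiently large integer $\nu$ there are matrices $M_k\ge0$ such that

$$v_\alpha=\sum_{k=0}^{\nu^2}M_k\tilde CW_\nu^kv\qquad\text{for all }v\in U. \tag{5}$$

*Proof of Claim 3:* Otherwise, by Farkas' lemma, for infinitely many $\nu$ there is a unit vector $v^\nu\in U$ that has a negative entry in $\alpha$ and satisfies $\tilde CW_\nu^kv^\nu\ge0$ for $0\le k\le\nu^2$. Since $W_\nu^{\lfloor\nu t\rfloor}\to e^{-Bt}$, a limit point of these vectors is a unit vector of $K$ with a nonpositive entry in $\alpha$. This contradicts Claim 2.

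We build the observer class by class, in an order compatible with the edges. When $\alpha$ is treated, a convergent estimate $\hat x_Q$ of its predecessors is available. If $\alpha$ is stable, use a copy of (4) driven by $\hat x_Q$. If $\alpha$ is unstable, use

$$z_0=\operatorname{col}(C^\alpha x_J,\hat x_Q),\quad \dot z_k=\nu(z_{k-1}-z_k)\ \ (1\le k\le\nu^2),\quad \hat x_\alpha=\sum_kM_kz_k. \tag{6}$$

Since $W_\nu B=\nu(I-W_\nu)$, the signals $\zeta_k=\tilde CW_\nu^kx_J$ obey the same differential equations as the $z_k$. Induction on $k$ gives $z_k-\zeta_k\to0$. By (5), $x_\alpha-\sum_kM_k\zeta_k$ depends only on the stable spectral component of $x_J$, so it tends to zero. Thus $\hat x_\alpha-x_\alpha\to0$.

The resulting system is a cascade of Metzler Hurwitz blocks with nonnegative interconnections. It is therefore of the form (2). □

The proof gives a design procedure.

**STEP 1.** Compute the classes and the pairs $(A^\alpha,C^\alpha)$.

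**STEP 2.** Check (H1) and (H2). If either fails, no positive observer exists.

**STEP 3.** For each unstable class, increase $\nu$ until the linear program (5) is feasible.

**STEP 4.** Interconnect the filters (6) and the copies of the stable classes.

**Corollary 1:**

(i) Let $A$ be irreducible with spectral abscissa $\mu\ge0$. A positive observer exists if and only if $(A,C)$ is detectable and no real eigenvector $w$ with eigenvalue in $[0,\mu)$ has $Cw\ge0$.

(ii) Let $\gamma\ge0$. A positive observer with $H+\gamma I$ Hurwitz and error $o(e^{-\gamma t})$ exists if and only if $(A+\gamma I,C)$ satisfies Theorem 1 (iii).

(iii) For rational $A$ and $C$, existence of a positive observer for $\Sigma^c$ is decidable in polynomial time.

**Proof:** In (i) there is one class, and the only nonnegative eigenvectors are the Perron vectors. For (ii), multiply all signals by $e^{\gamma t}$.

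For (iii), the classes, their stability and (H1) are obtained by graph search, linear algebra and the Routh–Hurwitz test. Condition (H2) says that the systems

$$(A^\alpha-\lambda I)w=0,\quad C^\alpha w\ge0,\quad w_j\le-1$$

are infeasible for all $j$ and all real eigenvalues $\lambda\ge0$. There are at most $n^3$ such systems, each over a field $\mathbf Q(\lambda)$ of degree at most $n$. Linear programming over a real algebraic number field takes time polynomial in the input size and the degree of the field [13]. □

Nonlinear or time-varying estimators cannot evade the test if they preserve order and converge exponentially. Precisely, suppose that $y\ge y'$ on $[0,t]$ implies $\hat x(t)\ge\hat x'(t)$, and that $\|\hat x(t)-x(t)\|\le ce^{-\gamma t}\|x_0\|$ for $x_0\ge0$. Comparing the solutions from $x_0^+$ and $x_0^-$ gives (3). Hence an observer (2) also exists.

## 3. DISCRETE-TIME POSITIVE OBSERVERS

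Consider

$$\Sigma^d:\quad x(k+1)=Ax(k),\quad y(k)=Cx(k),\qquad A\ge0,\ C\ge0 .$$

Definitions 1–3 are used with "nonnegative" and "Schur" in place of "Metzler" and "Hurwitz". Periodicity requires one additional step. Let $q$ be the least common multiple of the periods of the unstable classes, with $q=1$ if there are none. Put

$$\mathcal A=A^q,\qquad \mathcal C=\operatorname{col}(C,CA,\dots,CA^{q-1}).$$

Every unstable class of $\mathcal A$ has a primitive diagonal block [12].

**Theorem 2:** The following statements are equivalent.

(i) $\Sigma^d$ has a positive observer of some finite order.

(ii) $\Sigma^d$ is order detectable.

(iii) For every unstable class $\alpha$ of $\mathcal A$, the pair $(\mathcal A^\alpha,\mathcal C^\alpha)$ is detectable, and every real eigenvector $w$ of $\mathcal A^\alpha$ with eigenvalue $\lambda\ge1$ and $\mathcal C^\alpha w\ge0$ is nonnegative.

**Proof:** (i)⇒(ii) follows as in Theorem 1.

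(ii)⇒(iii). Order detectability passes from $(A,C)$ to $(\mathcal A,\mathcal C)$. Repeat the masking argument for the latter pair with $\xi(k)=\operatorname{Re}(\lambda^kw)$, $|\lambda|\ge1$. We have $\xi_j(k)\le-|\lambda|^k/2$ for infinitely many $k$, and $\|x'(k)\|\le c_1(1+k)^n|\lambda|^k$. The vector $v$ now satisfies $\mathcal Av\ge v$, so a multiple of $\mathcal A^{k+n}v$ serves as $x''(k)$. The same contradiction results.

(iii)⇒(i). We first construct an observer for $(\mathcal A,\mathcal C)$. Let $B=\mathcal A^\alpha$, and let $U$ be its spectral subspace for $|\lambda|\ge1$. Let $W$ be the inverse of $B$ on $U$, and put

$$K=\{v\in U:\tilde CW^kv\ge0\text{ for all }k\ge0\}.$$

Detectability again shows that $K$ contains no line. On $K$ we have $\psi v_\alpha\ge\mu\psi(Wv)_\alpha$, so $K'$ is invariant under $W$. If $K'\neq\{0\}$, Lemma 2 gives an eigenvector of $B$ in $K'$ with $\lambda\ge1$, and the support argument proves Claim 1. Claim 2 follows from the primitive case of Lemma 1.

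Compactness and Farkas' lemma then give $v_\alpha=\sum_{s=0}^{\nu}M_s\tilde CW^sv$ on $U$, for some $\nu$ and $M_s\ge0$. Replace (6) by $\hat x_\alpha(k)=\sum_sM_sz_0(k-s)$. The cascade is a positive observer $(H,G,P,D)$ for $(\mathcal A,\mathcal C)$.

For $\Sigma^d$, put $Y(k)=\operatorname{col}(y(k-q+1),\dots,y(k))=\mathcal Cx(k-q+1)$ and

$$\omega(k+q)=H\omega(k)+GY(k),\qquad \hat x(k)=A^{q-1}\big(P\omega(k)+DY(k)\big).$$

The error tends to zero along every residue class modulo $q$. Shift registers realize these equations with nonnegative matrices and a Schur state matrix. □

## 4. SWITCHED POSITIVE OBSERVERS AND INTERVAL OBSERVERS

Let $\Delta x$ denote $\dot x(t)$ or $x(t+1)$. Consider

$$\Sigma_\sigma:\quad \Delta x=A_{\sigma(t)}x,\quad y=Cx,\qquad C\ge0,$$

where $\sigma(t)\in\{1,\dots,N\}$ is arbitrary and known. In continuous time it is piecewise constant.

**Assumption 1:** In continuous time, every $A_i$ is Metzler and irreducible. In discrete time, $A_i\ge0$, and for some $d\ge1$ all products of $d$ mode matrices are positive.

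Both examples of [1] satisfy this assumption.

**Definition 4:** A *positive switched observer* is a system

$$\Delta\omega=H_{\sigma(t)}\omega+G_{\sigma(t)}y,\quad \hat x=P\omega+Dy, \tag{7}$$

with $G_i,P,D\ge0$ and $H_i$ Metzler (nonnegative in discrete time). It is required that, uniformly in $\sigma$, the system $\Delta\omega=H_\sigma\omega$ be exponentially stable and $\|\hat x(t)-x(t)\|\le ce^{-\gamma t}(\|x_0\|+\|\omega_0\|)$ for some $c,\gamma>0$.

The next two definitions concern discrete time. For a word $w=i_1\cdots i_k$, put $|w|=k$ and $A_w=A_{i_1}\cdots A_{i_k}$. Write $u\preceq w$ if $u$ is a nonempty prefix of $w$.

**Definition 5:** The linear program LP$(T)$ asks for matrices $F_w$, $R_w\ge0$ and $L_w\ge0$ such that

$$F_\emptyset=I,\qquad F_wA_i=F_{wi}+R_{wi}+L_{wi}C\ \ (|w|<T),\qquad F_w=0\ \ (|w|=T), \tag{8}$$

$$\sum_{u\preceq w}R_u\mathbf 1<\mathbf 1\qquad(|w|=T). \tag{9}$$

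**Definition 6:** A nonempty convex set $S\subset\mathbf R^n$ is *self-covering* if it is bounded from below and $S\subseteq\overline{\operatorname{conv}}\bigcup_iA_iS$.

These sets take the place of eigenvectors. For example, the segment from the origin to a real eigenvector with $\lambda\ge1$ is self-covering.

**Lemma 3:** Let Assumption 1 hold in discrete time.

(i) There is $\kappa\in(0,1]$ such that every entry of $A_w$ is at least $\kappa\|A_w\|>0$ whenever $|w|\ge2d$.

(ii) For each $\eta>0$ there is $m\ge d$ such that, for $|v|=m$, the columns of $A_v$, normalized to have sum one, differ by at most $\eta$ in norm.

**Proof:** No $A_i$ has a zero column, because $A_i^d>0$. Let the entries of the products of length $d$ lie in $[a,b]$, $a>0$. Split off the first and last $d$ factors of $A_w$, and let $s>0$ be the sum of the entries of the middle product. The entries of $A_w$ lie in $[a^2s,b^2s]$, which gives (i). Part (ii) follows from Birkhoff's theorem that positive matrices contract the projective metric [14]. □

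**Theorem 3:** Let Assumption 1 hold. In discrete time the following statements are equivalent.

(i) $\Sigma_\sigma$ has a positive switched observer of some finite order.

(ii) LP$(T)$ is feasible for some $T$.

(iii) Every self-covering set on which $Cx\ge0$ lies in $\mathbf R^n_+$.

In continuous time, (i) holds if and only if, for some $h>0$, the matrices $I+hA_i$ have positive diagonals and satisfy (ii), or equivalently (iii).

**Proof:** (ii)⇒(i). Use one block $\omega_w\in\mathbf R^n$ for each word with $|w|<T$. Set

$$(H_i\omega+G_iy)_w=\omega_{wi}+R_{wi}\omega_\emptyset+L_{wi}y,\qquad P\omega=\omega_\emptyset,\qquad D=0, \tag{10}$$

where $\omega_w:=0$ for $|w|=T$. If $F$ stacks the $F_w$, then (8) reads

$$FA_i=H_iF+G_iC,\qquad PF=I. \tag{11}$$

Put $\xi_\emptyset=\mathbf 1$ and $\xi_w=0$ for $|w|=T$. For the other words put $\xi_w=\theta\mathbf 1+\max_i(\xi_{wi}+R_{wi}\mathbf 1)$. For small $\theta>0$, (9) shows that $\xi=(\xi_w)_{|w|<T}>0$ satisfies $H_i\xi<\xi$ for all $i$. Thus all $H_i$ contract the same weighted maximum norm. By (11), the error $\omega-Fx$ evolves under $H_\sigma$, which proves (i).

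(i)⇒(ii). We construct a solution with the additional property

$$R_w=0,\quad L_w=0\qquad(1\le|w|<d). \tag{12}$$

If all products of some length $k$ have norm less than one, take $T=kd$, all $L_w=0$, $R_w=A_w$ for $|w|=T$, and $R_w=0$ otherwise. So assume that products of norm at least one exist in every length. In particular, $a:=\max_i\|A_i\|\ge1$.

Given the observer (7), define $L_w=0$ for $|w|<d$, $L_w=A_wD$ for $|w|=d$, and

$$L_{i_1\cdots i_s}=A_{i_1\cdots i_d}PH_{i_{d+1}}\cdots H_{i_{s-1}}G_{i_s}\qquad(s>d).$$

Let $E_\emptyset=I$ and $E_{wi}=E_wA_i-L_{wi}C$. For $w=i_1\cdots i_k=\sigma(k-1)\cdots\sigma(0)$, $k\ge d$, and $\omega_0=0$,

$$E_wx_0=A_{i_1\cdots i_d}\big(x(k-d)-\hat x(k-d)\big).$$

Hence $\|E_w\|\le\varepsilon_{|w|}$ for a positive sequence $\varepsilon_k\downarrow0$. It remains to make these small remainders nonnegative.

*Claim 4:* For every $\delta>0$ there is $m$ such that $(E_w+\delta A_w)A_v\ge0$ whenever $|w|\ge2d$ and $|v|=m$.

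*Proof of Claim 4:* Let $f$ and $g$ be corresponding rows of $E_w$ and $A_w$. For every word $v$, the row $fA_v$ has a nonnegative entry. Otherwise $fA_v\le-\theta\mathbf 1^{\mathrm T}$ with $\theta>0$. Since $E_{wvu}\le E_wA_vA_u$, this gives $\|E_{wvu}\|\ge\theta\|A_u\|$ for all $u$, contradicting $\varepsilon_k\to0$.

We have $g-f\ge0$. Taking $|v|=2d$ and using Lemma 3 (i), we obtain $\kappa\|g-f\|\le\|g\|$. So $\|f\|\le2\|A_w\|/\kappa$.

Now take $m$ from Lemma 3 (ii) with $\eta=\delta\kappa^2/2$. For $|v|=m$, the functional $f$ is nonnegative on some normalized column of $A_v$. Every normalized column $z$ therefore satisfies

$$fz\ge-\eta\|f\|\ge-\delta\kappa\|A_w\|\ge-\delta gz .$$

This proves Claim 4.

Choose, in this order, $T_0\ge2d$, $\delta>0$, the number $m$ of Claim 4, and $T_1\ge T_0$, so that

$$\varepsilon_{T_0}(1+a/\kappa)<1,\qquad \kappa\delta a^{T_0}\le\varepsilon_{T_0},\qquad \varepsilon_{T_1}(1+1/\kappa)a^m<1 .$$

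Put $T=T_1+m$. Let $L'_w=L_w/(1+\delta)$ for $|w|\le T_1$, and $L'_w=0$ otherwise. Define $X_\emptyset=I$ and $X_{wi}=X_wA_i-L'_{wi}C$. Then $X_w=(E_w+\delta A_w)/(1+\delta)$ for $|w|\le T_1$.

Read each word of length $T$ from the left. Stop at the first prefix $w$ with

$$T_0\le|w|\le T_1,\qquad \|E_w\|\le\kappa\delta\|A_w\|, \tag{13}$$

or at the end of the word if there is no such prefix. We check that $X_w\ge0$ and $\|X_w\|<1$ at the stopping word.

- Suppose that (13) holds. Then $X_w\ge0$ by Lemma 3 (i). Also $\kappa\delta\|A_w\|\le a\varepsilon_{T_0}$, by the choice of $\delta$ if $|w|=T_0$, and otherwise because (13) failed one letter earlier. Thus $\|X_w\|\le\varepsilon_{T_0}(1+a/\kappa)<1$.
- Otherwise $w=uv$ with $|u|=T_1$, and $X_w=X_uA_v\ge0$ by Claim 4. Since (13) fails at $u$, $\|X_w\|\le\varepsilon_{T_1}(1+1/\kappa)a^m<1$.

Take $(F_w,R_w,L_w)$ to be $(X_w,0,L'_w)$ before stopping, $(0,X_w,L'_w)$ at the stopping word, and zero afterwards. This satisfies (8), (9) and (12).

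(ii)⇒(iii). Let $S$ be self-covering with $Cx\ge0$ on $S$. For row vectors $f$, put $\phi(f)=\sup_{x\in S}(-fx)$. Let $\beta<\infty$ be the largest value of $\phi$ on the rows of $I$, attained at row $j$. The function $\phi$ is subadditive, and

$$\phi(f)\le\max_i\phi(fA_i),\qquad \phi(r+uC)\le\beta\, r\mathbf 1\quad(r,u\ge0).$$

Apply these inequalities to row $j$ of (8), choosing a maximizing letter at each step. This gives $\beta\le s\beta$, where $s<1$ by (9). Hence $\beta\le0$.

(iii)⇒(ii). Define decreasing polyhedral cones by

$$\mathcal K_0=\{(x,\theta):\theta\ge0,\ x\ge-\theta\mathbf 1,\ Cx\ge0\},\qquad \mathcal K_{k+1}=\mathcal K_0\cap\Gamma\mathcal K_k,$$

where $\Gamma\mathcal K=\{\sum_i(A_ix_i,\theta_i):(x_i,\theta_i)\in\mathcal K\}$. Their intersection $\mathcal K_\infty$ contains $(0,1)$. Since no $A_i$ has a zero column, the representations of a given point of $\Gamma\mathcal K_k$ form a compact set. Consequently

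$$\mathcal K_\infty\subseteq\bigcap_k\Gamma\mathcal K_k=\Gamma\mathcal K_\infty .$$

Let $S=\{x:(x,1)\in\mathcal K_\infty\}$. For $x\in S$, write $(x,1)=\sum_i(A_ix_i,\theta_i)$ with $(x_i,\theta_i)\in\mathcal K_\infty$. For $\eta>0$ we have $x_i/(\theta_i+\eta)\in S$, so $x/(1+N\eta)\in\operatorname{conv}\bigcup_iA_iS$. Thus $S$ is self-covering. By (iii), $x\ge0$ on $\mathcal K_\infty$, and hence on $\Gamma\mathcal K_\infty$.

The closed decreasing sets

$$\{x:(x,1)\in\Gamma\mathcal K_k,\ \min_jx_j\le-1/2\}$$

therefore have empty intersection. They are bounded for $k\ge2d$. Indeed, such an $x$ equals $\sum_{|w|=2d}A_wx_w$, with $(x_w,\theta_w)\in\mathcal K_0$ and $\sum_w\theta_w=1$. It is at bounded distance from $z=\sum_wA_w(x_w+\theta_w\mathbf 1)\ge0$, and $\min_jz_j\ge\kappa\|z\|$ by Lemma 3 (i).

So one of these sets is empty, and $x\ge-\frac12\theta\mathbf 1$ on the corresponding $\Gamma\mathcal K_k$. Polyhedral duality gives

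$$\mathcal K_0^*=\{(r+uC,\tau):r,u\ge0,\ \tau\ge r\mathbf 1\},\qquad \mathcal K_{s+1}^*=\mathcal K_0^*+(\Gamma\mathcal K_s)^* .$$

Moreover, $(f,\tau)\in(\Gamma\mathcal K_s)^*$ exactly when $(fA_i,\tau)\in\mathcal K_s^*$ for all $i$.

Start from $(f_\emptyset,\tau_\emptyset)\in(\Gamma\mathcal K_k)^*$, where $f_\emptyset$ is a row of $I$ and $\tau_\emptyset=1/2$. Recursively we obtain

$$f_wA_i=f_{wi}+r_{wi}+u_{wi}C,\qquad \tau_w\ge\tau_{wi}+r_{wi}\mathbf 1,\qquad r_{wi},u_{wi}\ge0,$$

with $(f_w,\tau_w)=0$ at length $k+1$. Stacking the rows solves LP$(k+1)$.

*Continuous time.* If the $I+hA_i$ have positive diagonals, each of them enlarges the support of any nonzero nonnegative vector that is not positive. They therefore satisfy Assumption 1 with $d=n$. A solution of LP$(T)$ for them gives (11) and $H_i\xi<\xi$. Then $((H_i-I)/h,\,G_i/h,\,P,\,0)$ is a continuous-time positive switched observer.

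Conversely, write the plant and a given observer together as $\dot z=M_\sigma z$, with error $Yz$ and transition matrix $\Phi_\sigma$. The seminorm

$$V(z)=\sup_{\sigma,\,t\ge0}e^{\gamma t}\|Y\Phi_\sigma(t)z\|$$

is finite, dominates $\|Yz\|$, and satisfies $V(e^{M_it}z)\le e^{-\gamma t}V(z)$. Its kernel is invariant under every $M_i$, and $V$ is a norm on the quotient. Hence

$$V((I+hM_i)z)\le\big(e^{-\gamma h}+O(h^2)\big)V(z).$$

The same argument applies with $M_i=H_i$ and $Y=I$. For small $h$, $(I+hH_i,\,hG_i,\,P,\,D)$ is thus a positive switched observer for the modes $I+hA_i$. □

Exact observers also give interval observers for small uncertainty.

**Corollary 2:** Let Assumption 1 hold, and let $\Sigma_\sigma$ have a positive switched observer. Then there are matrices $F$, $P\ge0$, $G_i\ge0$ and constants $\varepsilon_0,c,\gamma>0$ with the following property.

Let $\underline A_i\le A_i\le\overline A_i$, with $\underline A_i$ Metzler (nonnegative in discrete time) and $\varepsilon:=\max_i\|\overline A_i-\underline A_i\|\le\varepsilon_0$. Then there are Metzler (nonnegative) matrices $\underline H_i\le\overline H_i$ such that the systems

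$$\Delta\omega^\ell=\underline H_\sigma\omega^\ell+G_\sigma y,\qquad \Delta\omega^u=\overline H_\sigma\omega^u+G_\sigma y$$

satisfy $P\omega^\ell\le x\le P\omega^u$ and

$$\|P\omega^u(t)-P\omega^\ell(t)\|\le ce^{-\gamma t}\|\omega_0^u-\omega_0^\ell\|+c\,\varepsilon\sup_{s\le t}\|x(s)\| .$$

This holds under arbitrary switching, for every plant with matrices $\tilde A_i\in[\underline A_i,\overline A_i]$, whenever $x_0\ge0$ and $\omega_0^\ell\le Fx_0\le\omega_0^u$. If also $\omega_0^\ell\ge0$, as required in [1], then $P\omega^\ell\ge0$.

**Proof:** Consider discrete time, and take a solution of LP$(T)$ satisfying (12). Equations (8) are also solved by $L_w=0$, $R_w=A_w/T$, $F_w=(1-|w|/T)A_w$. A convex combination giving a small weight $\theta>0$ to the latter solution still satisfies (9). It has $R_w\ge(\theta/T)A_w$ for all nonempty $w$, and $0\le F_w\le A_w$ for $|w|<d$.

Define $\underline H_i,\overline H_i$ by (10), with $R_{wi}$ replaced by

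$$\underline R_{wi}=R_{wi}-F_w^+(A_i-\underline A_i)-F_w^-(\overline A_i-A_i),$$

$$\overline R_{wi}=R_{wi}+F_w^+(\overline A_i-A_i)+F_w^-(A_i-\underline A_i).$$

For small $\varepsilon$ we have $\underline R_{wi}\ge0$. If $|w|\ge d$, this holds because $R_{wi}>0$. If $|w|<d$, it holds because $0\le F_w\le A_w$ and $A_i-\underline A_i\le(\theta/T)A_i$; note that $\underline A_i$ vanishes wherever $A_i$ does. For small $\varepsilon$ we also have $\overline H_i\xi\le\rho\xi$ with a fixed $\rho<1$.

For $x\ge0$, (8) gives

$$\underline H_iFx+G_iCx\le F\tilde A_ix\le\overline H_iFx+G_iCx,$$

and both gaps are $O(\varepsilon\|x\|)$. Thus $Fx-\omega^\ell$ and $\omega^u-Fx$ obey uniformly stable positive systems, with nonnegative initial states and nonnegative inputs of size $O(\varepsilon\|x\|)$. The assertions follow from $PF=I$. In continuous time, apply the construction to $I+hA_i$ and transform back as in Theorem 3. □

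## 5. REDUCED-ORDER POSITIVE OBSERVERS

Let $C=[I_p\ \ 0]$, and partition $A$ into blocks $A^{11},A^{12},A^{21},A^{22}$ accordingly. With one mode and no uncertainty, the gain conditions (i)–(iii) of [1] ask for $L\ge0$ such that

$$\hat A:=A^{22}-LA^{12}\text{ is Metzler and Hurwitz},\qquad \hat G:=\hat AL+A^{21}-LA^{11}\ge0. \tag{14}$$

In discrete time, $\hat A$ must be nonnegative and Schur. The remaining condition of [1] does not restrict $L$ when the measured part of the initial state is zero.

**Theorem 4:** In both continuous and discrete time:

(i) Feasibility of (14) for positive systems is NP-hard.

(ii) For every $m$ there is a positive system with $n=3$ and $C=[1\ 0\ 0]$ that has a positive observer, but none of order at most $m$.

**Proof:** (i) Take a 3-CNF formula. Introduce an unmeasured state for each literal $l$ and each clause $c$, and write $\bar l$ for the negation of $l$. Introduce a measured state $o_j$ for each unmeasured state $j$, and three more measured states $a,b,z$. The nonzero entries of $A$ are

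$$A^{12}_{o_j,j}=1,\qquad A^{22}_{l,\bar l}=A^{22}_{c,c}=A^{21}_{l,b}=4,\qquad A^{22}_{c,l}=1\ \ (l\in c),$$

$$A^{11}_{o_c,a}=A^{11}_{o_l,b}=A^{11}_{a,b}=A^{11}_{b,z}=A^{11}_{z,z}=1 .$$

Use $A$ in discrete time and $A-I$ in continuous time. The matrix $\hat G$ is the same for both, so discrete-time feasibility implies continuous-time feasibility.

Put $H=A^{22}-LA^{12}$, so that $H_{ij}=A^{22}_{ij}-L_{i,o_j}$, and put $t_i=L_{i,a}$. Column $o_j$ of $\hat G$ is $HL_{\cdot,o_j}$. The other columns are given by

$$\hat G_{i,a}=(Ht)_i-\sum_cL_{i,o_c},$$

$$\hat G_{i,b}=(HL_{\cdot,b})_i+A^{21}_{i,b}-t_i-\sum_lL_{i,o_l},$$

$$\hat G_{\cdot,z}=(H-I)L_{\cdot,z}-L_{\cdot,b}.$$

Given a satisfying assignment, set $t_l=4$ for true literals, $L_{l,o_{\bar l}}=4$ for false literals, and $L_{c,o_c}=4$ for clauses. Set all other entries of $L$ to zero. Then $H\ge0$ is nilpotent and $\hat G\ge0$. So the discrete-time problem is feasible.

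Conversely, let $L\ge0$, let $H-I$ be Metzler and Hurwitz, and let $\hat G\ge0$. There is a row vector $\psi>0$ with $\psi(H-I)<0$. Multiplying column $z$ by $\psi$ gives $L_{\cdot,b}=0$. Column $b$ then gives

$$t_c=L_{c,o_l}=0,\qquad H_{l\bar l}\ge t_l+s_l,\quad\text{where } s_l:=L_{l,o_l}=-H_{ll}.$$

Principal submatrices of $H-I$ are Hurwitz. Hence $L_{c,o_c}>3$ and

$$(t_l+s_l)(t_{\bar l}+s_{\bar l})<(1+s_l)(1+s_{\bar l}).$$

So the literals with $t_l>1$ contain no complementary pair. Column $a$ gives $\sum_{l\in c}t_l>3$, so every clause contains such a literal. The formula is satisfiable.

(ii) For $a\ge1$, consider

$$\dot x_1=ax_1+x_2,\quad \dot x_2=ax_2+x_3,\quad \dot x_3=ax_3+x_1,\quad y=x_1. \tag{15}$$

This system is irreducible and observable, and its only real eigenvalue is $a+1$. By Corollary 1 it has a positive observer.

Take any such observer, of order $m$. Let $\mathsf n(s)/\mathsf d(s)$, with $\mathsf d(s)=\det(sI-H)$, be its transfer function from $y$ to $\hat x_2$. Put $\zeta=e^{2\pi\mathrm i/3}$. The plant has the eigenvector $(1,\zeta,\zeta^2)$ for the unstable eigenvalue $\lambda=a+\zeta$. Convergence therefore forces $\mathsf n(\lambda)/\mathsf d(\lambda)=\zeta$.

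Each entry of $\operatorname{adj}(sI-H)$ is a sum over simple paths. A path contributes the product of its off-diagonal entries of $H$, times the characteristic polynomial of the principal submatrix on the remaining indices [15]. These submatrices are Hurwitz. Thus $\mathsf n$ and $\mathsf d$ have nonnegative coefficients and degree at most $m$.

Let $\varphi=\arg\lambda\le\sqrt3/(2a-1)$. If $m\varphi<2\pi/3$, then $\mathsf n(\lambda)$ and $\mathsf d(\lambda)$ have arguments in $[0,m\varphi]$, and their ratio cannot be $\zeta$. Hence

$$m\ge\frac{2\pi}{3\sqrt3}(2a-1)>2a-1 .$$

In discrete time, use $A+I$ with $A$ from (15). An observer exists by Theorem 2 with $q=1$. The same bound follows by applying the argument to $H-I$. □

## 6. EXAMPLES

### 6.1. Continuous-Time Case

Let

$$A=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}.$$

The unstable eigenvectors are $(1,\sqrt2,1)$ and $w=(1,0,-1)$. With $y=(x_1,x_2)$ the system is observable, but $Cw=(1,0)\ge0$. No positive observer of any order exists. With $y=(x_1,x_3)$ the test is passed, and (5) has the static solution $\hat x_2=(x_1+x_3)/\sqrt2$.

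The subsystems in Definition 3 cannot be dispensed with. Let

$$A=\begin{bmatrix}2&1&0\\1&2&0\\0&0&2\end{bmatrix},\qquad C=\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix}.$$

The whole pair $(A,C)$ satisfies (H1) and (H2). For $\alpha=\{1,2\}$, however, $C^\alpha=[1\ 1]$ annihilates the unstable eigenvector $(1,-1)$. There is no positive observer.

Finally, take (15) with $a=2$. Corollary 2 gives interval observers for all sufficiently small Metzler intervals containing this plant. The conditions of [1] fail for every such interval, since they would give a positive observer of order two for (15).

### 6.2. Discrete-Time Case

Let

$$A_1=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&1\\3&3\end{bmatrix},\qquad C=[1\ \ 0].$$

Taken separately, the modes have the positive observers $\hat x=(y,y)$ and $\hat x=(y,3y)$. For $v=(0,1)$ we have $v=\frac12A_2v+\frac12A_1(-v)$. The segment $[-v,v]$ is therefore self-covering, and $C$ vanishes on it. By Theorem 3, the switched system has no positive observer (7) of any order.

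## 7. CONCLUDING REMARKS

For autonomous time-invariant positive systems, existence of a positive observer was shown to be equivalent to order detectability and to a finite eigenvector test. Under Assumption 1, existence for arbitrary switching was characterized by self-covering sets and by linear programs, and was shown to yield interval observers for small uncertainty. Unless P = NP, the gain problem posed in [1] has no polynomial-time algorithm, whereas existence with unrestricted order is decidable in polynomial time for non-switched continuous-time plants.

Several questions remain open. The size of LP$(T)$ grows exponentially in $T$ when $N\ge2$, and no bound on $T$ is given, so Theorem 3 is not a decision procedure. Reducible switched systems, large uncertainties and plants with inputs are not covered.
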